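# Counting Minimal Windows of Episodes through Cover Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Tatti ranks an episode by comparing its minimal windows with those of an independent random sequence. Both the mean and the variance in this score are normalised by $p$, the expected number of minimal windows per position. A machine of exponential size computes $p$, but it does not tell us what makes $p$ large or small.

We answer this question for all episodes with distinct labels. Let $\kappa$ be the largest point probability of the waiting time for the first occurrence, and let $\lambda$ be the largest probability of a label. We prove that $\kappa\le p\le\kappa\,(2+\ln(\lambda/\kappa))$, whatever the size and shape of the episode, and that the logarithm cannot be removed. Thus the number of minimal windows is governed by the fluctuations of the waiting time rather than by its mean.

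Our main tool is a correlation inequality between the two ends of a window, obtained from directed percolation. It also gives the exact order of $p$ for all rectangular grid episodes with equally likely labels. For the $n\times n$ grid this order is $\lambda n^{-1/3}$.

## 1 Introduction

An episode is a set of events together with constraints on their order (Mannila et al. 1997). Its occurrences in a long sequence are summarised by its minimal windows, the windows that contain the episode and cannot be shortened. Tatti (2014) gives a minimal window of length $L$ the weight $\rho^L$ and compares the average weight with the value $\mu=q/p$ predicted by the independence model. Here $q$ is the expected weight per position and $p$ is the expected number of minimal windows per position. The variance in the score carries a factor $p^{-2}$.

How many minimal windows does chance produce? For non-overlapping occurrences the corresponding question is easy: by the renewal theorem their rate is $1/\mathrm E[T]$, where $T$ is the waiting time for the first occurrence. Minimal windows, however, overlap heavily. Their number depends on how often two searches for the episode, started at adjacent positions, finish at different positions. This is a property of a pair of dependent searches, and accordingly the known method for computing $p$ runs on pairs of states of a machine.

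We show that a single search nearly determines the answer. If the labels are distinct, then $p$ equals $\kappa=\max_L \mathrm P(T=L)$ up to a logarithmic factor.

**Example 1.** Take ten equally likely symbols. A minimal window of $a\to b$ starts at a given position when that position holds $a$ and the next symbol from $\{a,b\}$ is $b$. Hence $p=0.05$. We have $\mathrm P(T=L)=(L-1)\,0.1^2\,0.9^{L-2}$, so $\kappa\approx0.039$. If we drop the edge, then $p=0.1$ and $\kappa\approx0.054$.

The inequality $p\ge\kappa$ is elementary. The difficulty lies in the other direction, which says that searches started close to each other usually finish together. We must prove this for an arbitrary partial order, where two searches may disagree in many places at once. To do so, we express the failure to cover an episode as the existence of an open path in a percolation model. It will follow that, in a window that covers the episode, the two ends are negatively correlated in being needed.

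Section 2 fixes the notation and Section 3 describes the waiting time. Section 4 contains the correlation inequality, and Section 5 uses it to count minimal windows. Earlier work is discussed in Section 6 and open questions in Section 7. The proofs are collected in the Appendix.

## 2 Preliminaries and Notation

Let $s=s_1s_2\cdots$ be a sequence of independent, identically distributed symbols from a finite alphabet $\Sigma$. We write $s[i,j]=s_i\cdots s_j$.

An *episode* is a directed acyclic graph $G=(V,E)$ whose nodes carry labels from $\Sigma$. It is *injective* if the labels are distinct. Unless stated otherwise, $G$ is injective and has $N\ge2$ nodes, and we identify each node with its label. We write $\lambda_v>0$ for the probability of $v$, and set
$$\lambda=\max_{v\in V}\lambda_v,\qquad \lambda_{\min}=\min_{v\in V}\lambda_v .$$
The *height* of $G$ is the largest number of nodes on a directed path.

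A word *covers* $G$ if we can choose an occurrence of each node so that $u$ precedes $v$ whenever $(u,v)\in E$. It is a *minimal window* if it covers $G$ and ceases to do so when either its first or its last symbol is deleted. For $0<\rho<1$ define
$$w_L=\mathrm P(s[1,L]\text{ is a minimal window}),$$
$$p=\sum_L w_L,\qquad q=\sum_L\rho^Lw_L,\qquad \mu=q/p .$$
Thus $p$ is the probability that a minimal window starts at a given position.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## 3 Cover Times of Episodes

The *cover time* $T$ is the least $L$ such that $s[1,L]$ covers $G$. Let
$$a_L=\mathrm P(T=L),\qquad \kappa=\max_L a_L .$$
We start with what can be said by elementary means.

**Proposition 1.** *For every $L$,*
$$a_L-a_{L-1}\le w_L\qquad\text{and}\qquad\sum_{j\le L}w_j(1-\lambda)^{L-j}\le a_L. \tag{1}$$
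*Moreover, $\kappa\le p\le\lambda$ and*
$$(1-\rho)\,\mathrm E[\rho^T]\le q\le(1-\rho+\lambda\rho)\,\mathrm E[\rho^T].$$

So the cover time determines the numerator of $\mu$ almost exactly when the labels are rare. For the denominator, a wide gap remains between $\kappa$ and $\lambda$.

To close the gap, place the symbols of $s$ at the points of a Poisson process of rate one. The occurrences of the different symbols then form independent Poisson processes. Write $\pi_j(t)=e^{-t}t^j/j!$ and define
$$F(t)=\sum_L \mathrm P(T\le L)\,\pi_L(t),\qquad f(t)=F'(t)=\sum_L a_L\pi_{L-1}(t),$$
$$m(t)=\sum_L w_L\pi_{L-2}(t).$$
Here $F(t)$ is the probability that the symbols in $(0,t]$ cover $G$, and $m(t)$ is the intensity of minimal windows of duration $t$. The change of clock introduces no approximation, since
$$p=\int_0^\infty m(t)\,dt\qquad\text{and}\qquad f(t)\le\kappa. \tag{2}$$

The function $F$ is the distribution function of a last passage time. This correspondence is standard; see Reese and Sethuraman (2026, Proposition 2.4).

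**Proposition 2.** *Let $\xi_v$, $v\in V$, be independent exponential variables with rates $\lambda_v$. Then $F$ is the distribution function of $\tau=\max_\gamma\sum_{v\in\gamma}\xi_v$, where $\gamma$ ranges over the directed paths of $G$.*

## 4 Bounding Lengths of Minimal Windows

The following inequality is the core of the paper.

**Proposition 3.** *For every injective episode and every $t>0$,*
$$f'(t)\;\le\; m(t)\;\le\;\frac{f(t)^2}{F(t)}.$$

To interpret the upper bound, write it as $m/F\le(f/F)^2$ and condition on $(0,t]$ covering $G$. Trimming an infinitesimal piece from one given end destroys the coverage at rate $f/F$. The inequality says that these two events, one for each end, are negatively correlated.

The outer terms give $f'F\le f^2$, so $\ln F$ is concave. We will use this fact, which also follows from the theorem of Prékopa (1973).

The upper bound is accurate at every $t$ for a large family of episodes.

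**Proposition 4.** *Suppose that $G$ is a disjoint union of $d\ge2$ copies of one graph, and that corresponding nodes have labels of equal probability. Then $m\ge(1-1/d)\,f^2/F$.*

**Example 2.** Let $G$ have no edges and $N$ equally likely labels. A minimal window starts at position 1 exactly when $s_1$ is the label that appears last in $s_2s_3\cdots$, so $p=\lambda$. Here $F(t)=(1-e^{-\lambda t})^N$, and $\int f^2/F=\lambda N/(N-1)$. Hence the upper bound in Proposition 3 cannot be improved by any constant factor.

## 5 Counting Minimal Windows

### 5.1 Episodes of arbitrary shape

We can now state the main result.

**Proposition 5.** *For every injective episode and every $t>0$,*
$$p\le f(t)+\lambda F(t)+\int_t^\infty \frac{f^2}{F}. \tag{3}$$
*Consequently,*
$$\kappa\;\le\; p\;\le\;\kappa\Big(2+\ln\frac\lambda\kappa\Big). \tag{4}$$

Inequality (4) concerns the original discrete sequence, and it does not involve the number of nodes. It also expresses the expected weight through the cover time.

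**Corollary 1.** *If $G$ has height $h$, then $\kappa\ge\lambda_{\min}/(7\sqrt h)$ and*
$$\frac{1-\rho}{2+\ln(7\sqrt h\,\lambda/\lambda_{\min})}\cdot\frac{\mathrm E[\rho^T]}{\kappa}\;\le\;\mu\;\le\;\frac{\mathrm E[\rho^T]}{\kappa}.$$

**Example 3.** The labels must be distinct. For $a\to a\to\cdots\to a$ with $N$ nodes, every occurrence of $a$ starts a minimal window, so $p=\lambda$. The cover time is negative binomial, so for fixed $\lambda<1$ we have $\kappa\to0$ as $N\to\infty$. Thus the upper bound in (4) fails.

### 5.2 Necessity of the logarithm

One might expect that $p\asymp\kappa$. This is false, even for equally likely symbols.

**Proposition 6.** *There is a sequence of injective episodes, each over an alphabet of equally likely symbols, for which $\lambda/\kappa\to\infty$ and $p\ge c\,\kappa\ln(\lambda/\kappa)$.*

These episodes have many components. The cover times of the components have almost the same mean but fluctuate on different scales, and each scale contributes about $\kappa$ to $p$.

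### 5.3 Grid episodes

When the cover time fluctuates on a single scale, (3) gives the exact order of $p$. The *$k\times n$ grid episode* has nodes $(i,j)$ for $1\le i\le k$ and $1\le j\le n$, with edges from $(i,j)$ to $(i+1,j)$ and to $(i,j+1)$. It describes $n$ jobs that pass in order through $k$ stages. Its covering machine in Tatti (2014) already has $\binom{n+k}{k}$ states.

**Proposition 7.** *Let $1\le k\le n$ and $n\ge2$. If the labels of the $k\times n$ grid episode are distinct and each has probability $\lambda$, then*
$$p\asymp\lambda\,k^{1/6}\,n^{-1/2}.$$

A serial episode has $k=1$, and we recover the order $\lambda n^{-1/2}$ familiar from coalescing random walks. For a square the order is $\lambda n^{-1/3}$, where $1/3$ is the Kardar–Parisi–Zhang fluctuation exponent. In both cases non-overlapping occurrences have a rate of order $\lambda/n$.

## 6 Related Work

The closest works are those of Tatti (2009, 2014), who computes the length distribution and the moments of minimal windows by recursions over finite state machines. These recursions are exact and allow repeated labels. They evaluate one episode at a time and give no estimates as the episode grows. We know of no earlier bound on $p$ for general partial orders that is tight up to a logarithm.

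Other statistical analyses of episodes count different objects. Gwadera et al. (2005) count windows of a fixed length, and Achar and Sastry (2015) count non-overlapping occurrences. Algorithms for mining injective episodes were given by Achar et al. (2012).

For a serial episode, searches from different starting points form coalescing random walks on a line. The square-root decay of the density of such walks is classical (Bramson and Griffeath 1980), and Śniady (2026) gives exact determinantal formulas. These methods rely on a linearly ordered state space. For a general episode the state is a downward closed set of nodes.

Reese and Sethuraman (2026) bound the moments of the passage time of a single growth process on a partially ordered set. Our question couples all starting times through the same clocks. It also differs from the coalescence of geodesics (Seppäläinen and Shen 2020), where the weights stay fixed. In our setting, moving the starting time changes the weights.

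The main outside ingredient of Proposition 3 is the conditional association theorem of van den Berg, Häggström and Kahn (2006). Our description of coverage by blocked paths resembles the construction of surfaces in Lipschitz percolation (Dirr et al. 2010). Proposition 7 uses the random matrix results of Johansson (2000), Ledoux and Rider (2010), and Basu et al. (2021).

## 7 Discussion and Conclusions

For injective episodes, the number of minimal windows and their expected weight are determined, up to a logarithmic factor, by the distribution of the cover time. The logarithm in (4) is necessary in general, and it disappears for grids.

The results have limits. We estimate the factor $p^{-2}$ in the variance of the score, but not the cross-moments. For grids we obtain the order of $p$ and not a limiting constant. Example 3 rules out arbitrary repeated labels, but leaves open the case where each label appears a bounded number of times. Finally, our proof of Proposition 3 needs continuous time, and we do not know whether its discrete analogue $w_L\,\mathrm P(T\le L)\le a_L^2$ holds.

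## A Proofs

Proposition 1 rests on the following lemma.

**Lemma 1.** *Given $s_{i+1},s_{i+2},\dots$, at most one value of $s_i$ makes a minimal window start at $i$.*

*Proof.* By reversing words and edges, it suffices to prove the corresponding statement for right ends. Scan a word from left to right, and mark a node when we read it and all of its parents are marked. By induction in topological order, a node is marked no later than its position in any occurrence of $G$. So a word covers $G$ exactly when all nodes get marked.

Suppose that $ub$ and $u'b'$ are minimal windows, where $b,b'$ are symbols and $u'$ is a suffix of $u$. Then $u$ does not cover $G$, while $ub$ and $ub'$ both do. Hence exactly one node is unmarked after $u$, and it equals both $b$ and $b'$. ∎

*Proof of Proposition 1.* If $T=L$ and $s[1,L]$ is not minimal, then $s[2,L]$ covers $G$ and $s[2,L-1]$ does not. The latter event has probability $a_{L-1}$. This gives the first inequality in (1), and summing it gives $\kappa\le p$.

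Let $A_j$ be the event that $s[L-j+1,L]$ is minimal and no minimal window starts at $1,\dots,L-j$. Revealing $s_{L-j},\dots,s_1$ in this order and applying Lemma 1, we get $\mathrm P(A_j)\ge w_j(1-\lambda)^{L-j}$. Since minimal windows are never nested, the events $A_j$ are disjoint and each implies $T=L$. This gives the second inequality in (1). Lemma 1 also gives $p\le\lambda$.

The bounds on $q$ follow by multiplying (1) by $\rho^L$ and summing over $L$. ∎

*Proof of Proposition 2.* Go through the nodes in topological order. Let $x_v$ be the time of the first occurrence of $v$ after $y_v=\max\{x_u:(u,v)\in E\}$, where the empty maximum is $0$. The time $y_v$ depends only on the Poisson processes of earlier nodes. Hence the variables $\xi_v=x_v-y_v$ are independent exponentials with rates $\lambda_v$. The episode is first covered at time $\max_v x_v$, and expanding the recursion shows that this equals $\tau$. ∎

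For Proposition 3 we use the following result.

**Theorem 1** (van den Berg, Häggström and Kahn 2006, Theorem 3.2). *Let the edges of a finite directed graph be open independently, with arbitrary probabilities. Let $o$ be a vertex, let $X$ be a set of other vertices, and let $\mathcal C$ be the set of edges on open directed paths starting at $o$. Conditionally on there being no open directed path from $o$ to $X$, any two increasing functions of $\mathcal C$ have non-negative covariance.*

*Proof of Proposition 3.* Since $a_1=0$, we have $f'=\sum_{L\ge2}(a_L-a_{L-1})\pi_{L-2}$. The lower bound therefore follows from (1). We prove the upper bound in three steps.

*Step 1: coverage as percolation.* Fix $t$ and $n\ge2$, and put $\varepsilon=t/n$. Call the interval $((i-1)\varepsilon,i\varepsilon]$ *column $i$*. Build a directed graph on the vertices $(v,i)$, where $v\in V$ and $0\le i\le n$, with two kinds of edges:

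- an edge $(v,i-1)\to(v,i)$, open if and only if $v$ does not occur in column $i$;
- an edge $(u,i)\to(v,i)$ for each $(u,v)\in E$, always open.

The edges are independent because the labels are distinct. Write $V_i=V\times\{i\}$, and write $V_j\to V_k$ if an open path leads from $V_j$ to $V_k$.

Let $j<k$. We claim that $V_j\not\to V_k$ if and only if there is a map $x\colon V\to\{j+1,\dots,k\}$ such that each $v$ occurs in column $x_v$ and $x_u\le x_v$ for all $(u,v)\in E$.

Suppose that $x$ exists. The inequality $i<x_v$ holds at each vertex $(v,i)$ of $V_j$, and it is preserved along open edges of both kinds. It fails on $V_k$, so $V_j\not\to V_k$.

Conversely, suppose that $V_j\not\to V_k$. Let $x_v-1$ be the largest $i$ such that $(v,i)$ is reachable from $V_j$. Then $j<x_v\le k$. By maximality $v$ occurs in column $x_v$, and the edges of the second kind give $x_u\le x_v$. This proves the claim.

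*Step 2: negative correlation.* Define the events
$$Q=\{V_0\not\to V_n\},\qquad R=\{V_0\to V_{n-1}\},\qquad S=\{V_1\to V_n\}.$$
Add a vertex $o$ with an always open edge to each vertex of $V_0$. Let $\mathcal C$ be as in Theorem 1, and let $U$ be the set of vertices reachable from $o$. The indicator of $R$ is an increasing function of $\mathcal C$.

Condition on a value of $\mathcal C$ for which $Q$ holds. This constrains only edges whose tails lie in $U$. An open path to $V_n$ cannot visit $U$, since then $Q$ would fail. Hence $\mathrm P(S\mid\mathcal C)=\varphi(U)$, where $\varphi(W)$ is the unconditional probability that an open path from $V_1$ to $V_n$ avoids the fixed set $W$. As $\varphi$ is decreasing, Theorem 1 with $X=V_n$, applied to $1_R$ and $-\varphi(U)$, gives
$$\mathrm P(Q\cap R\cap S)\,\mathrm P(Q)\le \mathrm P(Q\cap R)\,\mathrm P(Q\cap S). \tag{5}$$

*Step 3: the limit.* In this step the error terms may depend on $t$. Let $B$ be the event that no column holds two or more points. On $B$, the map of Step 1 sends distinct nodes to distinct columns, so it is an occurrence of $G$ in the usual sense. The probability that $L$ given columns hold one point each and the others are empty is $\varepsilon^Le^{-t}$.

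On $B$, the event $Q\cap R\cap S$ says that columns $1$ and $n$ are occupied and the word in $(0,t]$ is a minimal window. Thus
$$\varepsilon^{-2}\,\mathrm P(Q\cap R\cap S)\ge\sum_L w_L\binom{n-2}{L-2}\varepsilon^{L-2}e^{-t}\longrightarrow m(t)$$
as $n\to\infty$. Here and below we use dominated convergence, with $\binom nj\varepsilon^j\le t^j/j!$.

The event $Q\cap R$ forces column $n$ to be occupied. The probability that this column is occupied and $B$ fails is at most $\varepsilon^2+n\varepsilon^3=O(\varepsilon^2)$. Therefore
$$\varepsilon^{-1}\,\mathrm P(Q\cap R)=\sum_L a_L\binom{n-1}{L-1}\varepsilon^{L-1}e^{-t}+O(\varepsilon)\longrightarrow f(t).$$
The same limit holds for $Q\cap S$, because the probability that $s[1,L]$ covers $G$ and $s[2,L]$ does not is $\mathrm P(T\le L)-\mathrm P(T\le L-1)=a_L$. Finally, $\mathrm P(Q)\to F(t)$ because $\mathrm P(B)\to1$.

Dividing (5) by $\varepsilon^2$ and letting $n\to\infty$ gives $m(t)F(t)\le f(t)^2$. ∎

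*Proof of Proposition 4.* Let $F_1$ and $f_1$ belong to one copy, so that $F=F_1^d$. Let $u$ be the word in $(0,t]$, and let $x,y$ be two further independent symbols. By definition, $m(t)$ is the probability that $xuy$ is a minimal window.

For $i\ne j$, consider the event that

- $xu$ covers copy $i$ but $u$ does not,
- $uy$ covers copy $j$ but $u$ does not, and
- $u$ covers all other copies.

Different copies use independent Poisson processes, so this event has probability $f_1^2F_1^{d-2}$. It implies that $xuy$ is minimal, that $x$ belongs to copy $i$, and that $y$ belongs to copy $j$. The $d(d-1)$ events are therefore disjoint, and
$$m\ge d(d-1)f_1^2F_1^{d-2}=(1-1/d)f^2/F.\qquad∎$$

*Proof of Proposition 5.* Let $g(t)=\int_0^t m(x)e^{-\lambda(t-x)}dx$. We have $e^{-\lambda t}=\sum_k(1-\lambda)^k\pi_k(t)$, and the convolution of $\pi_j$ and $\pi_k$ is $\pi_{j+k+1}$. By (1),
$$g=\sum_{j,k}w_j(1-\lambda)^k\pi_{j+k-1}\le\sum_L a_L\pi_{L-1}=f.$$
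Since $m=g'+\lambda g$ and $g(0)=0$, it follows that $\int_0^tm\le f(t)+\lambda F(t)$. Bounding $m$ on $(t,\infty)$ by Proposition 3 and using (2), we get (3).

The lower bound in (4) is part of Proposition 1, and so is the upper bound when $\kappa=\lambda$. Otherwise choose $t$ with $F(t)=\kappa/\lambda$. Since $f\le\kappa$, inequality (3) gives
$$p\le2\kappa+\kappa\int_t^\infty\frac fF=2\kappa+\kappa\ln\frac\lambda\kappa.\qquad∎$$

*Proof of Corollary 1.* Among densities bounded by $\kappa$, a uniform density has the least variance. So (2) implies
$$\operatorname{Var}[\tau]\ge 1/(12\kappa^2). \tag{6}$$
A Lipschitz function $\psi$ of independent exponentials of rate one satisfies $\operatorname{Var}[\psi]\le4\,\mathrm E|\nabla\psi|^2$ (Bobkov and Ledoux 1997). As a function of the variables $\lambda_v\xi_v$, the time $\tau$ has $|\nabla\tau|^2\le h/\lambda_{\min}^2$ almost everywhere. Hence $\kappa\ge\lambda_{\min}/\sqrt{48h}$. The bounds on $\mu=q/p$ now follow from Proposition 1 and (4). ∎

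In the last two proofs all labels have probability $\lambda$. We write $F_*(x)=F(x/\lambda)$ for the distribution function of the passage time with weights of rate one. It does not depend on $\lambda$, and its logarithm is concave.

*Proof of Proposition 6.* Let $K$ be large, and put $D=4^{2K}$ and $t_*=D^2+1$. For $K<j\le2K$, let $M_j$ be the least integer with $\sum_{i\le M_j}1/i\ge t_*-16^j$. Let $H_j$ consist of $M_j$ unrelated nodes, all of which precede a chain of $16^j$ nodes. The episode $G$ is the disjoint union of two copies of each $H_j$. If $G$ has $N$ nodes, we use an alphabet of $N^2D$ equally likely symbols.

*The distribution function.* With weights of rate one, the passage time of $H_j$ is $B_j+\Gamma_j$. Here $B_j$ is the maximum of $M_j$ exponentials and $\Gamma_j$ is an independent sum of $16^j$ exponentials. Since $B_j$ has mean $\sum_{i\le M_j}1/i$ and variance less than $2$, we have $\mathrm E|B_j+16^j-t_*|\le3$.

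Let $J_j(x)=\mathrm P(B_j+\Gamma_j\le t_*+x)$, and let $\Phi$ be the standard normal distribution function. The Berry–Esseen theorem, together with the Lipschitz continuity of $\Phi$, gives the first of the following estimates. The maximum of the gamma density gives the second. Uniformly in $x$,
$$J_j(x)=\Phi(4^{-j}x)+O(4^{-j}),\qquad J_j'(x)=O(4^{-j}).$$

Put $J(x)=F_*(t_*+x)=\prod_jJ_j(x)^2$, and let $x\ge4^K$. Then $J_j(x)\ge1/3$ for every $j$. If $4^j\le x$, then $J_j(x)=1-O(4^j/x+4^{-j})$. If $4^j>x$, then $J_j(x)=\frac12+O(4^{-j}x)$. These errors have a bounded sum over $j$, so
$$J(x)\asymp4^{-\#\{j\,:\,4^j>x\}}\asymp\min(1,x/D)\qquad\text{for }x\ge4^K. \tag{7}$$

*A lower bound on $p$.* By (7), there is an absolute constant $A>1$ such that $J(Ax)\ge2J(x)$ whenever $4^K\le x\le D/A$. For such $x$, the Cauchy–Schwarz inequality gives
$$\int_x^{Ax}\frac{J'^2}{J}\ge\frac{(J(Ax)-J(x))^2}{Ax\,J(Ax)}\ge\frac{J(Ax)}{4Ax}\ge\frac cD.$$
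The range $[4^K,D]$ contains at least $cK$ such intervals with disjoint interiors. Proposition 4 with $d=2$ now gives $p/\lambda\ge cK/D$.

*An upper bound on $\kappa$.* Let $x_0=2\cdot4^K$. For $x\ge x_0$, concavity of $\ln J$ and (7) give
$$J'(x)\le\frac{2J(x)}{x}\ln\frac{J(x)}{J(x/2)}\le\frac CD.$$
For $x\le x_0$, the product rule and monotonicity give
$$J'(x)\le\sum_j2J_j'(x)\frac{J(x_0)}{J_j(x_0)}\le \frac CD.$$
Hence $f\le C\lambda/D$ everywhere.

To return to discrete time, let $\theta=N\lambda$. Let $b_i$ be the probability that $s[1,T]$ has exactly $i+1$ positions with symbols from $V$. Then $a_L=\theta\,\mathrm E[b_X]$ and $f(L-1)=\theta\,\mathrm E[b_Y]$, where $X$ is binomial with parameters $L-1$ and $\theta$, and $Y$ is Poisson with the same mean. Their total variation distance is at most $\theta$ (Barbour and Hall 1984). Since $\theta^2=\lambda/D$, we obtain $\kappa/\lambda\le C/D$.

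The function $y\ln(1/y)$ is increasing for small $y$. Therefore $(\kappa/\lambda)\ln(\lambda/\kappa)\le CK/D\le Cp/\lambda$, and $\lambda/\kappa\to\infty$ as $K\to\infty$. ∎

For grids we need the following known facts.

**Theorem 2.** *Let $1\le k\le n$, let $\Lambda$ be the last passage time of the $k\times n$ grid with exponential weights of rate one, and let $t_*=(\sqrt n+\sqrt k)^2$.*

(a) *$\Lambda$ is distributed as the largest eigenvalue of $X^*X$, where $X$ is an $n\times k$ matrix of independent standard complex Gaussians* (Johansson 2000).

(b) *$\operatorname{Var}[\Lambda]\le Cnk^{-1/3}$, and for $0<\varepsilon\le1$,*
$$\mathrm P(\Lambda\le(1-\varepsilon)t_*)\le C\exp\big(-c\min(nk\varepsilon^2,\;n^{3/2}k^{1/2}\varepsilon^3)\big)$$
(Ledoux and Rider 2010, Corollary 3 and Theorem 2).

(c) *There is an absolute $\varepsilon_0>0$ such that for $0<\varepsilon<\varepsilon_0$,*
$$\mathrm P(\Lambda\le(1-\varepsilon)t_*)\ge c\exp\big(-Cn^{3/2}k^{1/2}\varepsilon^3\big)$$
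(Basu et al. 2021, Theorem 2).

Parts (b) and (c) are stated in their sources for the eigenvalue in (a). When $\varepsilon\ge c\sqrt{k/n}$, Basu et al. give the lower bound $\exp(-Cnk\varepsilon^2)$, which implies (c) in that range.

*Proof of Proposition 7.* Let $\delta=n^{1/2}k^{-1/6}$. By (6) and Theorem 2(b), we have $p\ge\kappa\ge c\lambda/\delta$.

Since $p\le\lambda$, it suffices to prove the upper bound for large $n$. Put $J(x)=F_*(t_*+\delta x)$. We apply Theorem 2 with $\varepsilon=x\delta/t_*$, noting that $n\le t_*\le4n$ and $\delta\le\sqrt n$. For a small absolute constant $c_0>0$ we obtain
$$ce^{-Cx^3}\le J(-x)\le Ce^{-cx^2}\qquad\text{for }0\le x\le c_0\sqrt n.$$

Let $z=c_0\sqrt n-1$. The function $r=J'/J$ is non-increasing, so for $0\le x\le z$,
$$r(-x)\le\ln\frac{J(-x)}{J(-x-1)}\le C(1+x)^3.$$
Splitting $[-z,0]$ at the integers, we get
$$\int_{-z}^\infty\frac{J'^2}{J}=\int_{-z}^\infty rJ'\le r(0)+\sum_{0\le j<z}C(2+j)^3J(-j)\le C.$$
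Now apply (3) at $t=(t_*-\delta z)/\lambda$:
$$\frac p\lambda\le\frac{r(-z)J(-z)}{\delta}+J(-z)+\frac1\delta\int_{-z}^\infty\frac{J'^2}{J}.$$
We have $J(-z)\le Ce^{-cn}$, $r(-z)\le Cn^{3/2}$ and $\delta\le\sqrt n$. Each of the three terms is therefore at most $C/\delta$. ∎
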